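# Training error controls test error in entropy-regularized optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropy-regularized optimal transport (EOT) coupling fitted to $n$ source and $N$ target samples is usually evaluated at a new point by extending its dual potentials. We show that the error of this extension is controlled by the error on the training sample, for every measurable cost, every pair of marginals and every regularization parameter. When $N=n$, outside one event of polynomially small probability, the expected test loss is at most $n^{o(1)}$ times the expected training loss for every nonnegative loss. There is no complexity term. For the squared Hellinger loss the factor is $O(1+N/n)$, which is sharp.

These results answer a question of Werenski, Murphy and Aeron on how the extended and in-sample estimators of the EOT map compare. The extended estimator is $L^2$-consistent for all marginals with finite second moments if and only if $N=O(n)$. For subGaussian marginals and $N=n$, the two estimators differ by $\tilde O(1/n)$ in $L^1$, with polynomial dependence on the regularization parameter. The extended estimator also attains the minimax exponent for Lipschitz Brenier maps in dimension $d\ge5$ without compactness, density or strong convexity assumptions. The proofs treat the Sinkhorn matrix as an electrical network.

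## 1 Introduction

Entropic regularization is the standard way of computing optimal transport from data [6]. It returns a matrix indexed by the samples, whereas applications need to transport points that were not sampled. There are two ways of doing so. The *extended* estimator of Pooladian and Niles-Weed [20] freezes the fitted potential and applies a softmax formula at the new point. The *in-sample* estimator of Stromme [24] inserts the new point into the sample and solves the problem again.

The extended estimator is much cheaper, but harder to analyze. The bounds at fixed regularization $\varepsilon$ in [10, 17, 21] need a compactly supported marginal and grow exponentially in $1/\varepsilon$. For the in-sample estimator, test error equals training error by exchangeability. Werenski, Murphy and Aeron [25] used this to treat subGaussian marginals with polynomial dependence on $1/\varepsilon$. The minimax estimator of the coupling density of Leung, Okada and Wong [14] is also of in-sample type. The conclusion of [25] asks for a direct comparison of the two estimators, and whether there is a tradeoff between them.

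This is a question about generalization. The extension fits $N$ parameters to $n$ points, and for small $\varepsilon$ it interpolates a matching, so one might expect it to overfit. The closest result we know is due to Kato and Wang [13, Proposition 4.2]. They pass from training to test error for one loss, the squared distance to a Brenier map. Their setting is the quadratic cost, a doubling source measure on a convex body, and a smooth, strongly convex Brenier potential. We show that the passage needs no geometry.

### 1.1 Main Contributions

1. Theorem 1 bounds the test loss by $n^{o(1)}$ times the training loss, uniformly over losses, costs, marginals and $\varepsilon$. Proposition 1 shows that a factor of order at least $\log n$ is necessary. As an application, Corollary 1 gives the rate $n^{-2/d+o(1)}$ for Lipschitz Brenier maps under a fourth moment assumption.

2. Theorem 2 bounds the Hellinger risk of the extended estimator by $C(1+N/n)$ times that of the in-sample estimator, with $C$ universal. The dependence on $N/n$ is optimal.

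3. Theorem 3 bounds the distance between the two estimators by the average row maximum of the Sinkhorn matrix. For subGaussian marginals this is $\tilde O(\varepsilon^{-d/2}/n)$ when $\varepsilon\le1$, far below the usual sampling error $n^{-1/2}$ at fixed $\varepsilon$.

4. Theorem 4 bounds the $L^2$ risk of both estimators on any separable Hilbert space, assuming only second moments. It also identifies the tradeoff. The in-sample estimator is always consistent, while the extended one can diverge if it is given too many target samples.

## 2 Problem Set-Up, Notations, and Preliminaries

Let $\mu,\nu$ be probability measures on standard Borel spaces, let $c(x,y)$ be a real-valued measurable cost, and let $\varepsilon>0$. The samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_N\sim\nu$ and a test point $X\sim\mu$ are independent. Throughout,
$$n\ge16,\qquad b=n/N,\qquad \rho=1+N/n .$$
We write $\mu(f)=\int f\,d\mu$, and similarly for probability vectors. The empirical measures are $\mu_n$ and $\nu_N$. For nonnegative vectors, $H^2(u,v)=\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_d$ a constant depending on $d$. The quadratic cost is $\frac12\|x-y\|^2$. A measure on $\mathbb R^d$ is $\sigma^2$-subGaussian if it gives $\exp(\|x\|^2/(2d\sigma^2))$ an integral of at most $2$.

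### 2.1 Preliminaries on Entropy-Regularized Optimal Transport

The EOT cost is
$$S_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \pi(c)+\varepsilon\,\mathsf{KL}(\pi\,\|\,\mu\otimes\nu).$$
Suppose $0\le c\in L^1(\mu\otimes\nu)$. Then the minimizer $\pi_\varepsilon$ has density $h_\varepsilon=e^{(f+g-c)/\varepsilon}$ with respect to $\mu\otimes\nu$, where $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $S_\varepsilon(\mu,\nu)=\mu(f)+\nu(g)$ [19, Section 4]. In this case we put
$$\Delta=\frac{\mathbb E\,S_\varepsilon(\mu_n,\nu_N)-S_\varepsilon(\mu,\nu)}{\varepsilon}.$$
On a Hilbert space, the EOT map is $T_\varepsilon(x)=\int y\,h_\varepsilon(x,y)\,d\nu(y)$. Integrability of $c$ is assumed only where these population objects appear.

For a nonzero $w\in[0,\infty)^N$ let
$$s_j(x;w)=\frac{w_je^{-c(x,Y_j)/\varepsilon}}{\sum_l w_le^{-c(x,Y_l)/\varepsilon}} .$$
Given points $x_1,\dots,x_M$ and $\beta\in[0,\infty)^N$ of total mass $M$, Sinkhorn's theorem [22] provides a $w$, unique up to a scalar, with $\sum_i s(x_i;w)=\beta$. It has the same support as $\beta$. We call $(s_j(x_i;w))_{ij}$ the Sinkhorn matrix with column sums $\beta$. Column sums equal $b$ unless stated otherwise.

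### 2.2 Estimators of EOT Maps

Let $P$ be the Sinkhorn matrix of $X_1,\dots,X_n$, and let $w$ be its weight vector. The empirical EOT coupling is $\pi_n=\frac1n\sum_{ij}P_{ij}\delta_{(X_i,Y_j)}$.

The *extended weights* are $q(x)=s(x;w)$. The *in-sample weights* $p^{(i)}(x)$ are the $i$th row of the Sinkhorn matrix recomputed after replacing $X_i$ by $x$. Thus the function $p^{(i)}$ does not depend on $X_i$, and $p^{(i)}_j(X_i)=P_{ij}$. With $p=p^{(1)}$, the two estimators are
$$T^{(e)}_n(x)=\sum_jq_j(x)Y_j,\qquad T^{(1)}_n(x)=\sum_jp_j(x)Y_j .$$

For a measurable loss $\ell(x,y)\ge0$, the *training loss* is $\pi_n(\ell)$ and the *test loss* is
$$\pi_n^{(e)}(\ell)=\int\sum_jq_j(x)\,\ell(x,Y_j)\,d\mu(x).$$
As in [25], let $\tilde\pi=\mathbb E\pi_n$ be the averaged coupling. By exchangeability, for every $i$,
$$\tilde\pi(\ell)=\mathbb E\sum_jp^{(i)}_j(X)\,\ell(X,Y_j).\tag{1}$$

### 2.3 Electrical Networks

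Regard the rows and columns of $P$ as the $n+N$ vertices of a complete bipartite graph with conductances $P_{ij}$. The energy of a function $F$ on the vertices, and the effective resistance between row $i$ and column $j$, are
$$\mathcal D(F)=\sum_{i,j}P_{ij}\big(F(i)-F(j)\big)^2,\qquad R_{ij}=\max_{F\text{ nonconstant}}\frac{(F(i)-F(j))^2}{\mathcal D(F)} .$$
By Kirchhoff's formula [15, Section 4.2], $P_{ij}R_{ij}$ is the probability that the weighted random spanning tree contains the edge $ij$. Hence every vertex set $S$ satisfies a local form of Foster's theorem [8]:
$$\sum_{\text{edges }ij\text{ within }S}P_{ij}R_{ij}\le|S| .\tag{2}$$

## 3 Analysis Overview

As in the theory of algorithmic stability [3], we study the effect of replacing one sample point. The potentials can change by an arbitrarily large amount under such a replacement, so we work with the weights. Most proofs are deferred to the appendices.

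The first tool is a maximum principle. It is a standard property of demand systems with gross substitutes [2].

**Lemma 1.** *Let $\operatorname{supp}\bar w\subset\operatorname{supp}w$ and fix $j$. Suppose that for some points $x_1,\dots,x_M$, with $M\ge1$, we have $\sum_is_l(x_i;\bar w)\le\sum_is_l(x_i;w)$ for all $l\ne j$. Then $s_j(x;w)\le s_j(x;\bar w)$ for every $x$.*

It implies that no target sample receives much more than its share of the test points.

**Lemma 2.** *Let $W_j=N\mu(q_j)$ and $V^{(i)}_j=N\mu(p^{(i)}_j)$. Conditionally on $Y_1,\dots,Y_N$, each has $L^r$ norm at most $1+rN/n$ for every integer $r\ge1$. In particular, for measurable $\phi\ge0$,*
$$\mathbb E\sum_jq_j(X)\phi(Y_j)\le\rho\,\nu(\phi).\tag{3}$$

Inequality (3) is analogous to Stone's condition in nonparametric regression [23]. A related question, whether market-clearing prices generalize to new buyers, is studied in [12] by uniform convergence.

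The second tool is an identity. Let $P,Q$ be Sinkhorn matrices whose source samples differ only in the first point, with weight vectors $w^P,w^Q$. Put $y_j=w^Q_j/w^P_j$, which is defined up to a common scalar, and $a_k=\sum_jP_{kj}y_j$. Then $Q_{kj}=P_{kj}y_j/a_k$ for $k\ge2$. Since $P$ and $Q$ have the same row and column sums, every function $\psi$ satisfies
$$\sum_{k\ge2}\sum_jP_{kj}\Big(\frac{y_j}{a_k}-1\Big)\big(\psi(y_j)-\psi(a_k)\big)=\sum_j(P_{1j}-Q_{1j})\,\psi(y_j).\tag{4}$$
The linearization of matrix scaling is known to be a graph Laplacian [5]. Identity (4) gives energy bounds without linearizing. Its first consequence is a pointwise comparison of the two estimators.

**Lemma 3.** *For all $i,j$ and $x$, we have $q_j(x)\le R_{ij}\,p_j^{(i)}(x)$.*

*Proof.* Take $i=1$ and let $Q$ be the Sinkhorn matrix of $x,X_2,\dots,X_n$, so that $Q_{1j}=p_j(x)$. Normalize $y$ so that $q_j(x)=p_j(x)/y_j$. With $\psi(t)=-1/t$, the right side of (4) is $1-\sum_jP_{1j}/y_j$. On the left side,
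$$\Big(\frac ya-1\Big)\Big(\frac1a-\frac1y\Big)=\frac{(y-a)^2}{a^2y}\ge\big(y^{-1/2}-a^{-1/2}\big)^2 .$$
Let $F$ equal $y_j^{-1/2}$ at column $j$, $a_k^{-1/2}$ at row $k\ge2$, and $0$ at row $1$. We have shown that $\mathcal D(F)\le1$. Therefore $1/y_j\le R_{1j}$. ∎

The last tool is a Poincaré inequality for a single row. It replaces a spectral gap, which can be arbitrarily small here. Write $P_i$ for the $i$th row, and put
$$\theta_i=\frac1b\max_jP_{ij},\qquad \chi_i=\frac1b\sum_j\Big(P_{ij}-\frac1N\Big)^2 .$$
For a function $F$ on the vertices and a column $j$, let $\bar F(j)=\frac1b\sum_kP_{kj}F(k)$ be the average of $F$ over the rows. Variances under $P_i$ refer to values on the columns.

**Lemma 4.** *There are numbers $\tau_i\ge0$, depending on $P$ equivariantly under row permutations, such that $\sum_i\tau_i=\sum_i\chi_i$ and, for every $F$,*
$$\operatorname{Var}_{P_i}(\bar F)\le\tau_i\,\mathcal D(F),\qquad \operatorname{Var}_{P_i}(F)\le(\theta_i+\tau_i)\,\mathcal D(F).$$

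## 4 Arbitrary Losses

In this section $N=n$, so $P$ is doubly stochastic.

**Theorem 1.** *Let $c,\mu,\nu$ and $\varepsilon$ be arbitrary.*

*(a) For every $A\ge1$ there is an event $\Omega$, determined by the samples, with $\mathbb P(\Omega)\ge1-n^{-A}$, such that for every measurable $\ell\ge0$,*
$$\mathbb E\big[\mathbf 1_\Omega\,\pi_n^{(e)}(\ell)\big]\le K_n\,\mathbb E\big[\pi_n(\ell)\big],\qquad K_n=\exp\big(C_A\sqrt{\log n\,\log\log n}\big).$$

*(b) For every $r>2$ and every measurable $\ell\ge0$,*
$$\mathbb E\big[\pi_n^{(e)}(\ell)\big]\le C_r\,\mathbb E\big[\pi_n(\ell^r)\big]^{1/r}.$$

*The constants $C_A$ and $C_r$ depend only on $A$ and $r$, respectively.*

### 4.1 Bounding the Resistances

By (2), an edge drawn from $\pi_n$ has mean resistance at most $2$. This suffices for part (b). Part (a) needs a bound at every column. Define
$$G_j=\sum_i\frac{P_{ij}}{R_{ij}}\quad\text{for a column }j,\qquad G_i=\sum_j\frac{P_{ij}}{R_{ij}}\quad\text{for a row }i.$$
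We show that all of these are at least $n^{-o(1)}$ with high probability.

For columns $l\neq j$, let $P^{l\to j}$ be the Sinkhorn matrix in which column $l$ has sum $0$, column $j$ has sum $2$, and the others have sum $1$. Set $P^{j\to j}=P$. The next lemma says that this modification greatly increases any entry of large relative resistance.

**Lemma 5.** *For all $i,j,l$, we have $P_{ij}R_{ij}\le2R_{il}\,P^{l\to j}_{ij}$.*

Multiplying by $P_{il}/R_{il}$ and summing over $i$ and $l$ gives
$$\sum_iP_{ij}R_{ij}G_i\le2D_j,\qquad D_j:=\sum_{i,l}P_{il}P_{ij}^{l\to j}.\tag{5}$$
Exchanging the roles of the two samples defines $D_i$ for each row and gives the analogue of (5). Independence of the samples limits the size of these sums.

**Lemma 6.** *Let $m=\lceil\log n\rceil$. Then $\|D_v\|_{L^m}\le12m^3$ for every vertex $v$.*

By (5), a vertex with small $G_v$ has neighbors with small $G$, and by (2) it must have many of them. Iterating this observation gives the bound we need.

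**Lemma 7.** *Suppose $\Lambda\ge1$ and $2D_v\le\Lambda$ for every vertex $v$. Then every vertex satisfies*
$$1/G_v\le256\,\Lambda\exp\sqrt{2\log n\,\log(8\Lambda)} .$$

*Proof of Theorem 1(a).* Let $m=\lceil\log n\rceil$ and $\Lambda=24e^{A+3}m^3$. Let $\Omega$ be the event that all the $2D_v$ and all the $V_j^{(i)}$ are at most $\Lambda$. By Lemmas 2 and 6 and Markov's inequality, each of these $2n+n^2$ conditions fails with probability at most $e^{-(A+3)m}\le n^{-A-3}$. Hence $\mathbb P(\Omega)\ge1-n^{-A}$.

Let $K$ be the bound in Lemma 7. On $\Omega$, Lemma 3 gives
$$q_j(x)\le K\,G_j\,q_j(x)\le K\sum_iP_{ij}\,p_j^{(i)}(x).$$
Since $P_{ij}=p_j^{(i)}(X_i)$, it follows that
$$\mathbb E\big[\mathbf 1_\Omega\pi_n^{(e)}(\ell)\big]\le K\sum_{i,j}\mathbb E\Big[\mathbf 1\{V_j^{(i)}\le\Lambda\}\;p_j^{(i)}(X_i)\;p_j^{(i)}(X)\,\ell(X,Y_j)\Big].$$
Only the factor $p_j^{(i)}(X_i)$ depends on $X_i$, and it integrates to $V_j^{(i)}/n$. By (1), the right side is at most $K\Lambda\,\tilde\pi(\ell)$. Finally, $K\Lambda\le K_n$ for a suitable $C_A$. ∎

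### 4.2 Lipschitz Brenier Maps

Theorem 1 converts bounds on empirical couplings into bounds for the extension. Here is one example.

**Corollary 1.** *Let $\mu$ have a finite second moment on a separable Hilbert space. Let $T_0=\nabla\varphi$ be $L$-Lipschitz with $\varphi$ convex, let $\nu=(T_0)_\#\mu$, and take the quadratic cost. Then for every $\varepsilon>0$,*
$$\mathbb E\Big[\mathbf 1_\Omega\|T_n^{(e)}-T_0\|^2_{L^2(\mu)}\Big]\le K_n\Big(4L^2\,\mathbb EW_2^2(\mu_n,\mu)+2L\varepsilon\log n\Big).$$
*If the space is $\mathbb R^d$ with $d\ge5$ and $\mu$ has a finite fourth moment, then, uniformly over $0<\varepsilon\le n^{-2/d}$,*
$$\mathbb E\|T_n^{(e)}-T_0\|^2_{L^2(\mu)}\le n^{-2/d+o(1)} .$$

The exponent $2/d$ is minimax optimal [11]. Kato and Wang [13] obtain it without the $o(1)$ under the assumptions listed in Section 1. Corollary 1 allows unbounded, disconnected or singular sources and needs no strong convexity.

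## 5 Hellinger Risk and EOT Maps

We now allow $N\ne n$. The results of this section address the regime in which each row of $P$ averages over many target samples.

### 5.1 Comparing the Risks

Let $h$ be the density with respect to $\mu\otimes\nu$ of a coupling of $\mu$ and $\nu$, for instance $h_\varepsilon$. Define the oracle weights $o_j(x)=h(x,Y_j)/N$ and the risks
$$\mathcal R^{(1)}(h)=\mathbb E\,H^2\big(p(X),o(X)\big),\qquad \mathcal R^{(e)}(h)=\mathbb E\,H^2\big(q(X),o(X)\big).$$
These are the mean squared Hellinger errors of the fitted relative density under $\mu_n\otimes\nu_N$ and under $\mu\otimes\nu_N$, respectively.

**Theorem 2.** *For all $c,\mu,\nu,\varepsilon$ and $h$,*
$$\mathcal R^{(e)}(h)\lesssim\Big(1+\frac Nn\Big)\mathcal R^{(1)}(h).$$
*If $0\le c\in L^1(\mu\otimes\nu)$, then $\mathcal R^{(1)}(h_\varepsilon)\le\Delta$, and hence $\mathcal R^{(e)}(h_\varepsilon)\lesssim\rho\Delta$.*

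The bound $\mathcal R^{(1)}(h_\varepsilon)\le\Delta$ follows from the entropy calculation of [24, 25]. The new statement is that it carries over to the extension.

### 5.2 Distance Between the Estimators

**Theorem 3.** *Let $\theta=\mathbb E\theta_1$. For all $c,\mu,\nu$ and $\varepsilon$,*
$$\mathbb E\,H^2\big(p(X),q(X)\big)\lesssim\theta,\qquad \mathbb E\|p(X)-q(X)\|_1\lesssim\theta\log(e/\theta).$$
*For the quadratic cost on $\mathbb R^d$ with $N=n$, and every $M>0$,*
$$\theta\le\frac en\Big(1+\frac{4M}{\sqrt\varepsilon}\Big)^d+\mu(\|x\|>M)+\nu(\|y\|>M).\tag{6}$$
*If in addition $\mu$ and $\nu$ are $\sigma^2$-subGaussian, then*
$$\mathbb E\|T_n^{(e)}-T_n^{(1)}\|_{L^1(\mu)}\lesssim_d\ \sigma\Big(1+\frac{\sigma^2\log n}{\varepsilon}\Big)^{d/2}\frac{(\log n)^{3/2}}{n}.$$

### 5.3 Measures with Finite Second Moments

**Theorem 4.** *Let $\mu,\nu$ have finite second moments on a separable Hilbert space, and take the quadratic cost.*

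*(a) For every $M>0$,*
$$\mathbb E\|T_n^{(e)}-T_\varepsilon\|^2_{L^2(\mu)}\lesssim\rho\Big[M^2\Big(\Delta+\frac1N\Big)+\nu\big(\|y\|^2\mathbf 1\{\|y\|>M\}\big)\Big].$$
*The same bound holds for $T_n^{(1)}$ without the factor $\rho$.*

*(b) Fix $\varepsilon$ and a sequence of sample sizes with $n,N\to\infty$. The risk of $T_n^{(1)}$ tends to zero. If $N/n$ is bounded, so does the risk of $T_n^{(e)}$. If $N/n$ is unbounded, there are $\mu,\nu$ on $\mathbb R$ with finite second moments for which the risk of $T_n^{(e)}$ is unbounded.*

Any bound on the bias of the empirical cost now gives a rate for the extended estimator. Let $N=n$. For $\sigma^2$-subGaussian marginals, Mena and Niles-Weed [18] show that $\Delta\lesssim_d(1+\sigma^{\lceil5d/2\rceil+6}\varepsilon^{-\lceil5d/4\rceil-3})n^{-1/2}$. Taking $M^2=4d\sigma^2\log n$ yields
$$\mathbb E\|T_n^{(e)}-T_\varepsilon\|^2_{L^2(\mu)}\lesssim_d\ \sigma^2\Big(1+\frac{\sigma^{\lceil5d/2\rceil+6}}{\varepsilon^{\lceil5d/4\rceil+3}}\Big)\frac{\log n}{\sqrt n}.$$
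In the same setting, [25] obtains the rate $n^{-1/6}$ in $L^1$ for a batched in-sample estimator. On $[0,1]^d$ with $d\ge5$ and $\varepsilon\le1/2$, Theorem 1.1 of [14] gives $\Delta\lesssim_d(n\varepsilon^{d/2})^{-1/2}$. The squared risk of $T_n^{(e)}$ therefore obeys the same bound.

## 6 Sharpness

Neither Theorem 1(a) nor Theorem 2 holds with a constant factor, even for the quadratic cost on the line.

**Proposition 1.** *Take the quadratic cost on $\mathbb R$.*

*(a) For all large $n=N$ there are $\mu,\nu,\varepsilon,\ell$ with $\tilde\pi(\ell)>0$ such that $\mathbb E[\mathbf 1_\Omega\pi_n^{(e)}(\ell)]\gtrsim(\log n)\,\tilde\pi(\ell)$ for every event $\Omega$ of probability at least $1-n^{-3}$.*

*(b) Whenever $N\ge12n$, there are compactly supported $\mu,\nu$ such that, with $\varepsilon=1$, we have $\mathcal R^{(1)}(h_\varepsilon)\le6/N$ and $\mathcal R^{(e)}(h_\varepsilon)\gtrsim1/n$.*

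Part (b) and Theorem 4(b) matter when the target is a reference measure that can be sampled at will. Drawing many more target points than source points can harm the extension.

## 7 Open Problems and Conclusion

**The optimal factor.** The best factor in Theorem 1(a) lies between $\log n$ and $K_n$. The only loss in our proof that exceeds a power of $\log n$ comes from the iteration in Lemma 7.

**Conjecture 1.** *Theorem 1(a) holds with $K_n=C_A(\log n)^C$ for a universal constant $C$.*

**The reverse inequality.** We do not know whether $\mathcal R^{(1)}(h)\lesssim\mathcal R^{(e)}(h)$ always holds when $N=n$. Theorem 3 gives this only up to an additive term $\theta$.

**Conclusion.** With balanced samples, solving a new transport problem at each test point improves the expected loss by at most a factor $n^{o(1)}$, outside a rare event. It improves the Hellinger risk by at most a constant. Neither compactness nor exponential dependence on $1/\varepsilon$ is a price of extending the potentials. The variance conjecture of [25] is a separate question and is not addressed here.

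## A Proofs From Section 3

### A.1 Proof of Lemma 1

We may assume $w_j>0$. Let $J$ be the set of $l\in\operatorname{supp}w$ that maximize $\bar w_l/w_l$. If $j\notin J$, then $J$ is a proper subset of $\operatorname{supp}w$, so every $x_i$ gives $J$ strictly more weight under $\bar w$ than under $w$. This contradicts the hypothesis. Hence $j\in J$, which gives the claim. ∎

### A.2 Proof of Lemma 2

Condition on the target sample and draw further points $X_{n+1},\dots,X_{n+r}\sim\mu$. Let $\bar P$ be the Sinkhorn matrix of all $n+r$ points with sum $b+r$ in column $j$ and sum $b$ in the other columns.

Any $n$ rows of $\bar P$ contribute at most $b$ to each column $l\neq j$. By Lemma 1, both $q_j(X_{n+t})$ and $p_j^{(i)}(X_{n+t})$ are therefore at most $\bar P_{n+t,j}$. It follows that $\mathbb E\mu(q_j)^r$ and $\mathbb E\mu(p_j^{(i)})^r$ are at most $\mathbb E\prod_{t=1}^r\bar P_{n+t,j}$.

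The entries of column $j$ are exchangeable and sum to $b+r$. By Maclaurin's inequality [1], the last expectation is at most $((b+r)/(n+r))^r$. Finally, $N(b+r)/(n+r)\le1+rN/n$. The case $r=1$ gives (3). ∎

### A.3 Proof of Lemma 4

Let $\zeta\in\mathbb R^n$ be the vector of row values of $F$, and let $B=PP^\top/b$. This matrix is symmetric and stochastic with positive entries. Thus $I-B$ is positive semidefinite and its kernel consists of the constants. Expanding the squares gives
$$\mathcal D(F)=\zeta^\top(I-B)\zeta+b\sum_j\big(F(j)-\bar F(j)\big)^2=:\mathcal D_1+\mathcal D_2 .$$
Also $\operatorname{Var}_{P_i}(\bar F)=\zeta^\top M_i\zeta$, where
$$M_i=b^{-2}P\big(\operatorname{diag}P_i-P_iP_i^\top\big)P^\top$$
is positive semidefinite and annihilates constants.

Put $\tau_i=\operatorname{tr}((I-B)^+M_i)$, where $+$ denotes the pseudoinverse. Bounding an operator norm by a trace gives $\operatorname{Var}_{P_i}(\bar F)\le\tau_i\mathcal D_1$. Since $\sum_iM_i=B-B^2$, we have $\sum_i\tau_i=\operatorname{tr}B-1=\sum_i\chi_i$. Finally,
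$$\operatorname{Var}_{P_i}(F)^{1/2}\le\sqrt{\tau_i\mathcal D_1}+\sqrt{\theta_i\mathcal D_2}\le\sqrt{(\tau_i+\theta_i)\mathcal D(F)} .\qquad∎$$

## B Proofs From Section 4

### B.1 Proof of Lemma 5

The case $l=j$ is trivial. Otherwise write $P^{l\to j}_{kt}=P_{kt}y_t/a_k$, where $\max_ty_t=1$, $y_l=0$ and $a_k=\sum_tP_{kt}y_t\in(0,1]$. Here $k$ ranges over rows and $t$ over columns. Put $u_{kt}=y_t/a_k$.

Choose $F$ with $F(i)=1$, $F(j)=0$ and $\mathcal D(F)=1/R_{ij}$. Comparing the row and column sums of the two matrices gives
$$\sum_{k,t}\big(P^{l\to j}_{kt}-P_{kt}\big)\big(y_tF(t)^2-a_kF(k)^2\big)=y_jF(j)^2-y_lF(l)^2=0 .$$
The summand equals $P_{kt}a_k(u_{kt}-1)(u_{kt}F(t)^2-F(k)^2)$. Using the identity $(u-1)(u\alpha^2-\beta^2)=(u\alpha-\beta)^2-u(\alpha-\beta)^2$, we obtain
$$\sum_{k,t}P_{kt}a_k\big(u_{kt}F(t)-F(k)\big)^2=\sum_{k,t}P_{kt}y_t\big(F(t)-F(k)\big)^2\le\mathcal D(F).$$

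Define $F'(t)=\sqrt{y_t}\,F(t)$ on columns and $F'(k)=\sqrt{a_k}\,F(k)$ on rows. Because $\sqrt u$ lies between $1$ and $u$, convexity gives
$$\big(F'(t)-F'(k)\big)^2=a_k\big(\sqrt{u_{kt}}F(t)-F(k)\big)^2\le a_k\big(u_{kt}F(t)-F(k)\big)^2+a_k\big(F(t)-F(k)\big)^2 .$$
Hence $\mathcal D(F')\le2/R_{ij}$. Since $F'(i)=\sqrt{a_i}$ and $F'(l)=0$, we get $a_i\le2R_{il}/R_{ij}$. The claim follows from $P^{l\to j}_{ij}=P_{ij}y_j/a_i$, because $y_j=\max_ty_t=1$ by the proof of Lemma 1. ∎

### B.2 Proof of Lemma 6

By symmetry it suffices to treat the column $j=n$. Note that $m\le n/2$. Write $D_n=\sum_ld_l$, where $d_l=\sum_iP_{il}P_{in}^{l\to n}\in[0,1]$.

Summing one index at a time shows that the sum of $d_{l_1}\cdots d_{l_m}$ over distinct $l_1,\dots,l_m\ne n$ is at least $(D_n-m)_+^m$. Exchangeability of the columns then gives
$$\mathbb E(D_n-m)_+^m\le n^m\,\mathbb E[d_1\cdots d_m].$$

Let $\mathcal F$ be generated by the source sample and $Y_{m+1},\dots,Y_n$. Let $\bar P$ be the Sinkhorn matrix with sum $0$ in columns $1,\dots,m$, sum $m+1$ in column $n$, and sum $1$ elsewhere. It is $\mathcal F$-measurable, and Lemma 1 gives $P_{in}^{l\to n}\le\bar P_{in}$ for $l\le m$. For $\mathbf i=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ put
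$$U_{\mathbf i}=n^m\,\mathbb E\big[P_{i_11}\cdots P_{i_mm}\,\big|\,\mathcal F\big].$$
Then
$$n^m\,\mathbb E[d_1\cdots d_m]\le\mathbb E\sum_{\mathbf i}U_{\mathbf i}\prod_{l=1}^m\bar P_{i_ln}\le(m+1)^m\,\mathbb E\max_{\mathbf i}U_{\mathbf i}.\tag{7}$$

To bound $\mathbb EU_{\mathbf i}^m$, take $m$ independent copies of the block $(Y_1,\dots,Y_m)$. Together with $Y_{m+1},\dots,Y_n$, they form an i.i.d. pool of $M=n-m+m^2$ target points. For each row $i$, scale the $n\times M$ kernel matrix so that row $i$ sums to $M-n+1\le m^2$, while all other rows and all columns sum to $1$. Let $(\gamma^i_t)_{t\le M}$ be its $i$th row.

Consider the doubly stochastic Sinkhorn matrix built from any $n$ points of the pool. By Lemma 1 with source and target exchanged, its entry at row $i$ and pool point $t$ is at most $\gamma_t^i$. Let $t(s,l)$ be the index of the $l$th point of the $s$th block. The blocks are independent given $\mathcal F$, so
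$$\mathbb EU_{\mathbf i}^m\le n^{m^2}\,\mathbb E\prod_{s,l=1}^m\gamma^{i_l}_{t(s,l)} .$$

By exchangeability of the pool, the last expectation is the same for every ordered choice of $m^2$ distinct indices $t(s,l)$. There are at least $(M-m^2+1)^{m^2}\ge(n/2)^{m^2}$ such choices. The sum of the products over all choices is at most $(m^2)^{m^2}$. Thus $\mathbb EU_{\mathbf i}^m\le(2m^2)^{m^2}$, and
$$\mathbb E\max_{\mathbf i}U_{\mathbf i}\le\Big(\sum_{\mathbf i}\mathbb EU_{\mathbf i}^m\Big)^{1/m}\le n(2m^2)^m\le(2em^2)^m .$$
With (7), this gives $\|D_n\|_{L^m}\le m+2em^2(m+1)\le12m^3$. ∎

### B.3 Proof of Lemma 7

Let $S(K)=\{v:G_v\le1/K\}$, and fix $v\in S(K)$. The edges at $v$ have total conductance $1$. Those of resistance less than $K/2$ have total conductance at most $G_vK/2\le1/2$. By (5), those of resistance at least $K/2$ that lead to a vertex $v'$ with $G_{v'}>8\Lambda/K$ have total conductance at most $1/4$.

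The remaining edges have total conductance at least $1/4$, have resistance at least $K/2$, and lie within $S(K/(8\Lambda))$. Summing over $v\in S(K)$ counts each edge at most twice. By (2),
$$|S(K)|\le\frac{16}K\,\big|S\big(K/(8\Lambda)\big)\big| .$$
Starting from $|S(32)|\le2n$, iteration gives
$$\big|S\big(32(8\Lambda)^t\big)\big|\le n\,(8\Lambda)^{-t(t+1)/2}\qquad\text{for integers }t\ge1 .$$
For $t=\lceil\sqrt{2\log n/\log(8\Lambda)}\,\rceil$ the right side is less than $1$, so the set is empty. This is the claim. ∎

### B.4 Proof of Theorem 1(b)

Write $V_j=V_j^{(1)}$. For nonnegative random variables $Z_j$ define
$$\mathbb Q[Z_j]=\mathbb E\sum_jnP_{1j}\,q_j(X)\,Z_j .$$
Since $q$ is symmetric in $X_1,\dots,X_n$, we have $\mathbb Q[\ell(X,Y_j)]=\mathbb E\pi_n^{(e)}(\ell)$. Applying Lemma 3, integrating out $X_1$ and using (1) gives
$$\mathbb Q\Big[\frac{\ell(X,Y_j)^r}{R_{1j}V_j}\Big]\le\mathbb E\sum_j\frac{n\,p_j(X_1)}{V_j}\,p_j(X)\,\ell(X,Y_j)^r=\tilde\pi(\ell^r).$$

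By Hölder's inequality, it remains to bound $\mathbb Q[(R_{1j}V_j)^s]$ for $s=1/(r-1)<1$. Integrating out $X$ and applying Hölder's inequality again,
$$\mathbb Q[(R_{1j}V_j)^s]=\mathbb E\sum_jP_{1j}W_jR_{1j}^sV_j^s\le\Big(\mathbb E\sum_jP_{1j}R_{1j}\Big)^s\Big(\mathbb E\sum_jP_{1j}(W_jV_j^s)^{1/(1-s)}\Big)^{1-s}.$$
The first expectation is at most $2$, by (2) and exchangeability. For every integer $k\ge1$,
$$\mathbb E\sum_jP_{1j}W_j^k=\mathbb EW_1^k,\qquad \mathbb E\sum_jP_{1j}V_j^k=\mathbb EV_1^{k+1}.$$
Lemma 2 and the Cauchy–Schwarz inequality therefore bound the second expectation in terms of $r$ alone. ∎

### B.5 Proof of Corollary 1

The training loss is bounded by a standard stability argument; compare [16]. Write $Y_j=T_0(X_j')$ for an independent sample from $\mu$, with empirical measure $\mu_n'$. Let $J(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$. For $y=T_0(x')$, convexity and smoothness give
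$$\frac1{2L}\|y-T_0(x)\|^2\le J(x,y)\le\frac L2\|x-x'\|^2 .$$

The difference $J-c$ is a function of $x$ plus a function of $y$, so $\pi_n$ is also optimal for the cost $J$. Compare it with the optimal matching of $\mu_n$ and $\mu_n'$, whose relative entropy is at most $\log n$. This gives
$$\pi_n(J)\le\frac L2W_2^2(\mu_n,\mu_n')+\varepsilon\log n .$$
Also $\mathbb EW_2^2(\mu_n,\mu_n')\le4\,\mathbb EW_2^2(\mu_n,\mu)$. The first claim follows from Jensen's inequality and Theorem 1(a) with $\ell=\|y-T_0(x)\|^2$.

For the second claim take $A=1$. By Cauchy–Schwarz and (3),
$$\mathbb E\big[\mathbf 1_{\Omega^c}\pi_n^{(e)}(\ell)\big]\le n^{-1/2}\,\mathbb E\big[\pi_n^{(e)}(\ell^2)\big]^{1/2}\lesssim n^{-1/2}\,\nu(\|y\|^4)^{1/2}.$$
For $d\ge5$, a finite fourth moment implies $\mathbb EW_2^2(\mu_n,\mu)=O(n^{-2/d})$ [9, Theorem 1]. ∎

## C Proofs From Section 5

The Sinkhorn matrices of $(X,X_2,\dots,X_n)$ and $(X_1,\dots,X_n)$ have the same law. In Sections C.1 to C.3 we call the first one $P$ and the second one $Q$. The quantities $\mathcal D,\theta_i,\chi_i,\tau_i$ refer to $P$. We abbreviate $p=p(X)=P_1$, $p'=Q_1$, $q=q(X)$ and $o=o(X)$. In the notation of (4), $q_j=p_jy_j/p(y)$.

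### C.1 Two Preliminary Lemmas

Put
$$\lambda=\theta_1+\tau_1,\qquad H_0=H(p,p'),\qquad \Gamma_j=\frac1b\sum_{k\ge2}\big(\sqrt{P_{kj}}-\sqrt{Q_{kj}}\big)^2 .$$

**Lemma 8.** *If $\lambda\le1/8$, then*
$$H^2(p,q)\lesssim\lambda,\qquad \|p-q\|_1\lesssim\lambda\log(e/\lambda),\qquad H^2(p,q)\lesssim\lambda^2H_0^2+\tau_1+p(\Gamma).$$

*Proof.* Normalize $y$ so that $1$ is a median of $y$ under $p$. Write $\|\cdot\|$ for the $L^2(p)$ norm, and put $u=(\sqrt y-1)_+$ and $z=(1-\sqrt y)_+$. Normalizing a vector at most doubles its distance from a unit vector. Hence
$$H^2(p,q)\le4\big(\|u\|^2+\|z\|^2\big),\qquad \|p-q\|_1\le2\,p(|y-1|).\tag{8}$$

Let $\psi$ be the projection onto an interval $I$ having $1$ as an endpoint. For $y,a>0$, the ratio $\psi(y)/\psi(a)$ lies between $1$ and $y/a$. Therefore
$$\Big(\frac ya-1\Big)\big(\psi(y)-\psi(a)\big)\ge\frac{(\psi(y)-\psi(a))^2}{\psi(a)}\ge\Big(\sqrt{\psi(y)}-\sqrt{\psi(a)}\Big)^2 .$$
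Let $F$ equal $\sqrt{\psi(y_j)}$ at column $j$ and $\sqrt{\psi(a_k)}$ at row $k\ge2$. At row $1$, let it equal the $p$-mean of its column values. By (4),
$$\mathcal D(F)\le\operatorname{Var}_p(F)+(p-p')(\psi(y)).$$
Lemma 4 allows the variance to be absorbed into the left side. Moreover, $F=1$ on a set of columns of $p$-measure at least $1/2$. We conclude that
$$\mathcal D(F)\le2(p-p')(\psi(y)),\qquad \|F-1\|^2\le2\operatorname{Var}_p(F)\le2\lambda\,\mathcal D(F).\tag{9}$$

*Upper tail.* Take $I=[1,\infty)$, so that $\psi(y)=1+2u+u^2$. Since $p_j-p_j'\le2\sqrt{p_j}\,(\sqrt{p_j}-\sqrt{p_j'})$, we have $(p-p')(u)\le2H_0\|u\|$. Then (9) gives $\|u\|^2\le4\lambda(\|u\|^2+4H_0\|u\|)$, so
$$\|u\|\le32\lambda H_0 .\tag{10}$$
In particular, $p((y-1)_+)\le2\|u\|+\|u\|^2\lesssim\lambda$.

*Lower tail.* Take $I=[1-s,1]$ with $0<s\le1$. Then (9) gives $\mathcal D(F)\le2s$ and $\|F-1\|^2\le4\lambda s$. For $s=1$ this reads $\|z\|^2\le4\lambda$. On $\{y\le1-s\}$ we have $1-F\ge s/2$, so $p(y\le1-s)\le16\lambda/s$. Thus
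$$p\big((1-y)_+\big)\le\int_0^1\min(1,16\lambda/s)\,ds\lesssim\lambda\log(e/\lambda).$$
Together with (8) and (10), this proves the first two claims.

*Refined lower tail.* Take $s=1$. For a row $k\ge2$ and a column $j$, we have $|F(j)-F(k)|\le|\sqrt{y_j/a_k}-1|$. By Jensen's inequality,
$$\big(F(j)-\bar F(j)\big)^2\le\frac1b\sum_kP_{kj}\big(F(j)-F(k)\big)^2\le\theta_1\big(F(j)-p(F)\big)^2+\Gamma_j .$$
Lemma 4 gives $\operatorname{Var}_p(\bar F)\le2\tau_1$. Consequently,
$$\operatorname{Var}_p(F)\le4\tau_1+2\theta_1\operatorname{Var}_p(F)+2p(\Gamma).$$
Since $\theta_1\le1/8$, we obtain $\|z\|^2\lesssim\tau_1+p(\Gamma)$. With (8) and (10), this is the third claim. ∎

**Lemma 9.** *Let $\Phi_m(t)=\min(t^2/m,|t|)$. For both $m=n$ and $m=N$,*
$$(\mu\otimes\nu)\big(\Phi_m(h-1)\big)\le39\,\mathcal R^{(1)}(h).$$

*Proof.* We treat $m=n$. The other case follows by using a row in place of a column.

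Let $Z=\frac1n\sum_ih(X_i,Y_1)$. Since $\frac1n\sum_iNQ_{i1}=1$, the triangle inequality gives
$$\mathbb E(\sqrt Z-1)^2\le\mathbb E\,\frac1n\sum_i\Big(\sqrt{h(X_i,Y_1)}-\sqrt{NQ_{i1}}\Big)^2=\mathcal R^{(1)}(h).$$
The function $\Psi(t)=e^{-t}-1+t$ satisfies, for $t\ge-1$,
$$\tfrac13\min(t^2,|t|)\le\Psi(t)\le13\big(\sqrt{1+t}-1\big)^2 .$$
Given $Y_1$, the variables $\xi_i=h(X_i,Y_1)-1$ are i.i.d. and centered. Conditionally on $Y_1$, therefore,
$$\mathbb E\Psi(Z-1)=\big(1+\mathbb E\Psi(\xi_1/n)\big)^n-1\ge n\,\mathbb E\Psi(\xi_1/n)\ge\tfrac13\mathbb E\Phi_n(\xi_1).$$
Integrating over $Y_1$ completes the proof. ∎

### C.2 Proof of Theorem 2

Write $\mathcal R=\mathcal R^{(1)}(h)$. By exchangeability and Lemma 4, $\kappa:=\mathbb E\chi_1=\mathbb E\tau_1$.

We have $\theta_1\le1/n+\sqrt{\rho\chi_1}$. If $\lambda>1/8$, then $\sqrt{\rho\chi_1}+\tau_1>1/16$ because $n\ge16$. In that case $H^2(p,q)\le2\lesssim\rho\chi_1+\tau_1$. If $\lambda\le1/8$, we use the third bound of Lemma 8 and $H_0^2\le2$. In both cases,
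$$H^2(p,q)\lesssim H_0^2/n^2+\rho\chi_1+\tau_1+p(\Gamma).$$
The squared Hellinger distance from $p$ to the uniform vector is at most $n\chi_1$, and $p'$ has the same law as $p$. Hence $\mathbb EH_0^2\le4n\kappa$, and
$$\mathbb EH^2(p,q)\lesssim\rho\kappa+\mathbb E\,p(\Gamma).\tag{11}$$

*The term $\kappa$.* Let $\alpha=NP_{11}\in[0,n]$ and $\beta=h(X,Y_1)$. Then $\kappa=\mathbb E(\alpha-1)^2/n$ and $\mathcal R=\mathbb E(\sqrt\alpha-\sqrt\beta)^2$. We have
$$(\alpha-\beta\wedge n)^2\le4n(\sqrt\alpha-\sqrt\beta)^2,\qquad (\beta\wedge n-1)^2\le n\,\Phi_n(\beta-1).$$
Lemma 9 now gives $\kappa\le86\,\mathcal R$.

*The term $p(\Gamma)$.* Let $x_1,\dots,x_n$ be the source points of $P$, and put
$$\Gamma_j^P=\frac1b\sum_{k=1}^n\Big(\sqrt{P_{kj}}-\sqrt{o_j(x_k)}\Big)^2 .$$
Define $\Gamma_j^Q$ in the same way from $Q$. Both have mean $\mathcal R$. Since $\Gamma_j\le2$,
$$\Gamma_j\le2\Gamma_j^P+2\min(\Gamma_j^Q,1).$$
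The variable $\Gamma_j^P$ is symmetric in the rows of $P$, so $\mathbb E\sum_jp_j\Gamma_j^P=\frac1N\mathbb E\sum_j\Gamma_j^P=\mathcal R$.

For the other term, use $p_j\le2o_j+2(\sqrt{p_j}-\sqrt{o_j})^2$. The variable $\Gamma_j^Q$ does not depend on $X$, and $\mu(o_j)=1/N$ almost surely. Hence $\mathbb E\sum_jp_j\min(\Gamma_j^Q,1)\le4\mathcal R$. Altogether, $\mathbb E\,p(\Gamma)\le10\,\mathcal R$.

By (11), $\mathbb EH^2(p,q)\lesssim\rho\mathcal R$. The first claim follows from the triangle inequality.

*The bound by $\Delta$.* The formula for $h_\varepsilon$ and the marginal constraints give
$$\frac1{nN}\sum_{i,j}NQ_{ij}\log\frac{NQ_{ij}}{h_\varepsilon(X_i,Y_j)}=\frac{S_\varepsilon(\mu_n,\nu_N)-\mu_n(f)-\nu_N(g)}\varepsilon .$$
The right side has mean $\Delta$. Now apply $(\sqrt\alpha-\sqrt\beta)^2\le\alpha\log(\alpha/\beta)-\alpha+\beta$, noting that $NQ_{ij}$ and $h_\varepsilon(X_i,Y_j)$ both have mean $1$. ∎

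### C.3 Proof of Theorem 3

Since $\chi_1\le\theta_1$, we have $\mathbb E\lambda\le2\theta$. The first two bounds of Lemma 8 hold for all $\lambda$ once $\lambda$ is replaced by $\lambda\wedge1$. Taking expectations gives the first two claims, because $t\log(e/t)$ is concave and increasing on $[0,1]$.

For (6) we use Minty's change of variables, as is done for EOT in [4]. Let $j(i)$ be a column at which row $i$ is largest, and put $Z_i=x_i+Y_{j(i)}$. If $\|Z_i-Z_k\|\le2\sqrt\varepsilon$, then
$$\langle x_i-x_k,\,Y_{j(i)}-Y_{j(k)}\rangle\le\tfrac14\|Z_i-Z_k\|^2\le\varepsilon .$$
The product form of $P$ then gives
$$\theta_i\theta_k=P_{ij(i)}P_{kj(k)}\le e\,P_{ij(k)}P_{kj(i)}\le e\,\theta_iP_{kj(i)} .$$
Column $j(i)$ has sum $1$. Hence the $\theta_k$ with $Z_k$ in any one ball of radius $\sqrt\varepsilon$ sum to at most $e$. The ball of radius $2M$ is covered by at most $(1+4M/\sqrt\varepsilon)^d$ such balls.

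The remaining rows have $\|x_i\|>M$ or $\|Y_{j(i)}\|>M$. Their contribution to $\sum_i\theta_i$ is at most $\#\{i:\|x_i\|>M\}+\#\{j:\|Y_j\|>M\}$. Dividing by $n$ and taking expectations proves (6).

Finally, (1) and (3) give
$$\mathbb E\|T_n^{(e)}-T_n^{(1)}\|_{L^1(\mu)}\le M\,\mathbb E\|p-q\|_1+3\,\nu\big(\|y\|\mathbf 1\{\|y\|>M\}\big).$$
Take $M^2=4d\sigma^2\log n$. The tail probabilities are then at most $2n^{-2}$, and the last term is $\lesssim_d\sigma/n$. The claim follows from (6) and $\theta\ge1/n$. ∎

### C.4 Proof of Theorem 4

**(a)** Let $h=h_\varepsilon$ and $\phi(y)=y\mathbf 1\{\|y\|\le M\}$. By Jensen's inequality and (3), replacing $y$ by $\phi(y)$ in both $T_n^{(e)}$ and $T_\varepsilon$ costs $\lesssim\rho\,\nu(\|y\|^2\mathbf 1\{\|y\|>M\})$ in mean square.

The remaining error at $X$ has norm at most $2M$ and equals $E_1+E_2$, where
$$E_1=\sum_j(q_j-o_j)\phi(Y_j),\qquad E_2=\frac1N\sum_jh(X,Y_j)\phi(Y_j)-\int h(X,y)\phi(y)\,d\nu(y).$$
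Its squared norm is therefore at most $4\min(M^2,\|E_1\|^2)+4\min(M^2,\|E_2\|^2)$.

With $H=H(q,o)$, we have $\|q-o\|_1\le H(2+H)$. So the first minimum is at most $9M^2H^2$, whose mean is $\lesssim\rho M^2\Delta$ by Theorem 2.

For $E_2$, split $h$ according to whether $h\le N$. Bound the first part by its variance given $X$, and the second by its first moment. This gives
$$\mathbb E\min(M^2,\|E_2\|^2)\le4M^2\,(\mu\otimes\nu)\big(\min(h^2/N,h)\big).$$
Since $\min(h^2/N,h)\le4\Phi_N(h-1)+4/N$, Lemma 9 shows that the right side is $\lesssim M^2(\Delta+1/N)$.

The proof for $T_n^{(1)}$ is the same, using (1) and $\mathcal R^{(1)}(h_\varepsilon)\le\Delta$.

**(b)** For the convergence statements it suffices, by (a), to show that $\Delta\to0$. We use the construction of [7]. Pass the two coordinates of $\pi_\varepsilon$ independently through $W_2$-optimal kernels onto $\mu_n$ and $\nu_N$. By data processing, the relative entropy with respect to the product of the marginals does not increase. The root mean square of $\|x-y\|$ increases by at most $\delta=W_2(\mu_n,\mu)+W_2(\nu_N,\nu)$. Under finite second moments, $\mathbb E\delta^2\to0$. Hence $\Delta\to0$.

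For the counterexample we need an estimate on the line. From here on, $P$ is again the Sinkhorn matrix of $X_1,\dots,X_n$. Every column $j$ has an entry $P_{ij}\ge1/N$, and
$$\frac{q_l(x)}{q_j(x)}=\frac{P_{il}}{P_{ij}}\,e^{(x-X_i)(Y_l-Y_j)/\varepsilon}.$$
Consequently, for all $\delta,\gamma>0$,
$$x\ge\max_iX_i+\delta\quad\Longrightarrow\quad\sum_{l:\,Y_l\le Y_j-\gamma}q_l(x)\le Ne^{-\delta\gamma/\varepsilon}.\tag{12}$$

Suppose $N/n$ is unbounded. Choose a subsequence $(n_t,N_t)$ such that, with $M_t=(n_tN_t)^{1/4}$,
$$\sum_t\sqrt{n_t/N_t}<\infty,\qquad N_1\ge4,\qquad N_{t+1}\ge2N_t,\qquad M_{t+1}\ge2M_t .$$
Let $\mu$ be the standard exponential law. Let $\nu$ put mass $1/N_t$ at $M_t$ for each $t$, and the rest at $0$. Its second moment is $\sum_t\sqrt{n_t/N_t}<\infty$.

At stage $t$, with probability at least $(1-2/N_t)^{N_t}\ge1/16$, one target sample equals $M_t$ and all the others are at most $M_t/2$. Independently, $X\ge\max_iX_i+1$ with probability $1/(e(n_t+1))$.

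Since $N_te^{-M_t/(2\varepsilon)}\to0$, inequality (12) shows that $T^{(e)}_{n_t}(X)\ge M_t/2$ on these events, for large $t$. Hence
$$\mathbb E\|T_{n_t}^{(e)}\|_{L^2(\mu)}^2\gtrsim M_t^2/n_t=\sqrt{N_t/n_t}\to\infty,$$
while $T_\varepsilon\in L^2(\mu)$. ∎

## D Proofs From Section 6

### D.1 Proof of Proposition 1(a)

Let $\mu$ put mass $(\log n)/n$ at $1$, mass $1/n$ at $3/4$, and the rest at $0$. Let $\nu$ put mass $n^{-2}$ at $1$ and the rest at $0$. Take $\ell=n\mathbf 1\{x=3/4,\ y=1\}$. Then $\pi_n^{(e)}(\ell)$ is the weight that $q(3/4)$ gives to the value $1$, and $\tilde\pi(\ell)$ is the mean of the corresponding weight under $p(3/4)$.

Let $B$ be the number of target samples equal to $1$. When $B=1$, the odds given to that column at a point $x$ have the form $\alpha e^{x/\varepsilon}$, where $\alpha$ depends on the fitted sample.

Suppose $B=1$ and one of $X_2,\dots,X_n$ equals $1$. In the in-sample problem, the weights at $3/4$ and at $1$ sum to at most $1$, so the product of their odds is at most $1$. The odds at $3/4$ are then at most $e^{-1/(8\varepsilon)}$. For small enough $\varepsilon$,
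$$0<\tilde\pi(\ell)\le\mathbb P(B\ge2)+\mathbb P(B=1)\Big(1-\frac{\log n}n\Big)^{n-1}+e^{-1/(8\varepsilon)}\lesssim n^{-2}.$$

Now consider the event that $B=1$, one source sample equals $1$, and all the others equal $0$. It has probability $\gtrsim n^{-2}\log n$. On this event the column constraint reads
$$\frac{(n-1)\alpha}{1+\alpha}=\frac1{1+\alpha e^{1/\varepsilon}},$$
which forces $\alpha\ge e^{-1/(2\varepsilon)}/(2n)$. The odds at $3/4$ are thus at least $e^{1/(4\varepsilon)}/(2n)$, so $\pi_n^{(e)}(\ell)\ge1/2$ for small $\varepsilon$. Removing an event of probability $n^{-3}$ leaves $\mathbb E[\mathbf 1_\Omega\pi_n^{(e)}(\ell)]\gtrsim n^{-2}\log n$. ∎

### D.2 Proof of Proposition 1(b)

Let $\mu$ be uniform on $[0,1]$ and $\nu=(1-1/N)\delta_0+(1/N)\delta_M$. Let $B$ be the number of target samples equal to $M$, and let $a=\pi_\varepsilon(\{M\}\mid X)$. Then $\mathbb Ea=1/N$, $\mathbb EB=1$ and $\mathbb E|B-1|\le1$. Write $p^M,q^M$ for the total weights that $p(X),q(X)$ give to the value $M$. By (1), $\mathbb Ep^M=1/N$.

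The oracle weights total $Ba$ on the columns equal to $M$, and $(N-B)(1-a)/(N-1)$ on the others. All the weight vectors are constant on each of these two groups. Hence
$$H^2(p,o)\le\|p-o\|_1\le2p^M+Ba+a+\frac{|B-1|}{N-1}.$$
Taking expectations gives $\mathcal R^{(1)}(h_\varepsilon)\le6/N$.

The event $\{B=1,\ X>\max_iX_i\}$ has probability at least $1/(e(n+1))$. On it,
$$H^2(q,o)\ge\big(\sqrt{q^M}-\sqrt a\big)^2\ge q^M/2-a,$$
and (12) shows that $q^M\to1$ as $M\to\infty$. Therefore
$$\liminf_{M\to\infty}\mathcal R^{(e)}(h_\varepsilon)\ge\frac1{2e(n+1)}-\frac1N .$$
For $N\ge12n$ and $n\ge16$, the right side exceeds $0.08/n$. Taking $M$ large completes the proof. ∎
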